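# A short proof of the rank estimate for bounded sections of irreducible symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $V$ be a simple Euclidean Jordan algebra of rank $n$ and degree $d$, and let $1\le r\le n-2$. Faybusovich, extending a theorem of Barvinok, proved that a nonempty bounded intersection of the cone of squares of $V$ with an affine subspace of codimension at most $(r+1)+dr(r+1)/2$ contains a point of rank at most $r$. We give a short proof that treats all such algebras at once. It counts positive and negative eigenvalues, and it uses connectedness in place of algebraic topology.

## 1 Introduction

Since the work of Barvinok [B1] and Pataki [Pat], rank estimates for positive semidefinite solutions of linear equations have been a standard route to convexity theorems for quadratic mappings and to exactness of semidefinite relaxations. Faybusovich [F] carried these estimates over to simple Euclidean Jordan algebras. Let $V$ be such an algebra, of rank $n$ and degree $d$, and put
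$$\varphi_d(m)=m+\frac{d\,m(m-1)}{2}.$$
The main result of [F], Theorem 4 there, concerns a nonempty bounded section of the cone of squares by an affine subspace of codimension at most $\varphi_d(r+1)$, where $1\le r\le n-2$. It asserts that the section contains a point of rank at most $r$. The difficulty lies in the case of codimension exactly $\varphi_d(r+1)$, where a dimension count gives only rank $r+1$.

The proof in [F] follows Barvinok's proof for real symmetric matrices [B2]. It describes the faces of the cone, distinguishes three cases, and constructs a continuous map from a sphere to the manifold of primitive idempotents. Invariance of domain and the topology of that manifold (its Betti numbers, when $d>1$) then show that the map is not injective.

Our proof needs none of these steps. We replace the affine subspace by its linear span and look at all its elements of rank at most $r+1$, including those outside the cone. Every idempotent of rank $r+1$ supports a nonzero element of the span. Some support an element of the cone, and some support an element that is definite of neither sign on that idempotent. The idempotents of rank $r+1$ form a connected set, so one of them does both. This forces a drop in rank.

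For matrices the result has a longer history. Closely related statements are due to Bohnenblust [Bo], Friedland and Loewy [FL], and Au-Yeung and Poon [AP]. Ai, Huang and Zhang [AHZ] gave a polynomial-time procedure that finds the low-rank matrix approximately. Martínez-Legaz [M] gave an elementary proof of Brickman's theorem [Br], which belongs to the real case with $r=1$. For the Jordan-algebraic statement we know of no proof other than the one in [F].

Two of our ingredients are familiar. Step 1 in the proof of Theorem 2 is the perturbation argument of [B1, Pat]. Step 2 follows an eigenvalue along a path from $x$ to $-x$, a device used, for example, by Averkov [Av] for $3\times3$ matrices. We have not been able to compare our argument with the full texts of [Bo, FL, AP, AHZ], so we claim no priority for the use of connectedness in the matrix case.

Section 2 collects the textbook facts that we use, and Section 3 contains a lemma on signs of eigenvalues. The rank estimates are proved in Section 4, without using any result of [F]. Section 5 gives two applications, and Section 6 spells out the argument for matrices.

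## 2 Jordan-algebraic concepts

Our reference is [FK]. We use the following notation.

- $V$ is a simple Euclidean Jordan algebra with product $x\circ y$, identity $e$, rank $n$ and degree $d$ (put $d=1$ if $n=1$).
- $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ is the scalar product.
- $\bar\Omega$ is the cone of squares and $\Omega$ is its interior.
- $V(1,f)=\{x\in V: f\circ x=x\}$ for an idempotent $f$.
- $\mathcal T_m$ is the set of idempotents of trace $m$.
- A Jordan frame is a system $c_1,\dots,c_n\in\mathcal T_1$ with $c_i\circ c_j=0$ for $i\ne j$ and $c_1+\dots+c_n=e$.

We rely on three standard facts.

**(J1)** ([FK], Theorems III.1.2 and III.2.1.) Every $x\in V$ can be written as $\sum_i\lambda_ic_i$ with a Jordan frame $c_1,\dots,c_n$ and real $\lambda_i$. The eigenvalues $\lambda_i$, with their multiplicities, are determined by $x$, and their elementary symmetric functions are polynomials in $x$. In particular, the ordered eigenvalues are continuous in $x$. The set $\bar\Omega$ is a closed convex self-dual cone and consists of the elements with no negative eigenvalue.

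**(J2)** ([FK], Proposition IV.1.1, Theorem IV.2.1 and Corollary IV.2.6.) Each $V(1,f)$ is a subalgebra. A Jordan frame determines a decomposition $V=\bigoplus_{i\le j}V_{ij}$ with $\dim V_{ii}=1$ and $\dim V_{ij}=d$ for $i<j$. Multiplication by $c_k$ acts on $V_{ij}$ as the scalar $(\delta_{ik}+\delta_{jk})/2$.

**(J3)** ([FK], Corollary IV.2.7.) The identity component of the automorphism group of $V$, a compact connected group, acts transitively on Jordan frames.

The rank of $x$ is the number of its nonzero eigenvalues.

**Proposition 1** *Let $1\le m\le n$.*

*(i) If $f\in\mathcal T_m$, then $\dim V(1,f)=\varphi_d(m)$, and every element of $V(1,f)$ has rank at most $m$.*

*(ii) Every element of rank at most $m$ lies in $V(1,f)$ for some $f\in\mathcal T_m$.*

*(iii) The set $\mathcal T_m$ is compact and connected.*

**Proof** The eigenvalues of an idempotent are $0$ or $1$. Hence $\mathcal T_m$ consists of the sums $f=c_1+\dots+c_m$ of the first $m$ members of a Jordan frame, and (iii) follows from (J3). For (ii), order a frame in (J1) so that the nonzero eigenvalues come first.

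By (J2), $V(1,f)=\bigoplus_{i\le j\le m}V_{ij}$, which has dimension $\varphi_d(m)$. Let $x=\sum_i\lambda_ic_i'$ be a decomposition (J1) of an element of $V(1,f)$, and put $h=\sum_{\lambda_i\neq0}c_i'$. Since $h$ is a polynomial in $x$ without constant term, $h\in V(1,f)$. Thus $f-h$ is an idempotent, and $\operatorname{rank}(x)=\operatorname{tr}h\le\operatorname{tr}f=m$. $\diamond$

## 3 Signs of eigenvalues on connected sets

Let $p(x)$ and $q(x)$ be the numbers of positive and negative eigenvalues of $x$. Then
$$\operatorname{rank}(x)=p(x)+q(x),\qquad p(-x)=q(x),\qquad \bar\Omega=\{x:q(x)=0\}.$$
By continuity of the eigenvalues, the sets $\{p\le k\}$ and $\{q\le k\}$ are closed for every $k$.

**Lemma 1** *Let $\Gamma\subset V$ be a connected set whose elements have rank at most $s$, and let $m$ be an integer. If $\Gamma$ contains a point with $p\ge m$ and a point with $p<m$, then it contains a point $z$ with*
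$$p(z)\le m-1,\qquad q(z)\le s-m.$$

**Proof** A point of $\Gamma$ with $p\ge m$ has $q\le s-m$. So the closed sets $\{p\le m-1\}$ and $\{q\le s-m\}$ cover $\Gamma$, and both meet it. Since $\Gamma$ is connected, they have a common point in $\Gamma$. $\diamond$

## 4 Rank estimates

We begin with the estimate that needs no boundedness, Theorem 3 of [F]. It is included for completeness and is not used afterwards.

**Theorem 1** *Let $\mathcal A$ be an affine subspace of $V$ such that $S=\bar\Omega\cap\mathcal A$ is nonempty. Then some $x\in S$ satisfies $\varphi_d(\operatorname{rank}(x))\le\operatorname{codim}\mathcal A$.*

**Proof** Let $x\in S$ have the least rank $m$, and suppose that $\varphi_d(m)>\operatorname{codim}\mathcal A$. Then $m\ge1$. Choose $f\in\mathcal T_m$ with $x\in V(1,f)$. By counting dimensions, $\mathcal A\cap V(1,f)$ contains a line $\Gamma=x+\mathbf Ry$. Changing the sign of $y$ if necessary, we have $y\notin\bar\Omega$. For large $t$ we then have $q(x+ty)\ge1$, and so $p(x+ty)<m$. Lemma 1 with $s=m$ gives a point of $S$ of rank less than $m$, a contradiction. $\diamond$

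We prove the main estimate first for linear subspaces.

**Theorem 2** *Let $r$ be an integer with $1\le r\le n-2$. Let $\mathcal L$ be a linear subspace of $V$ with $\mathcal L\cap\bar\Omega\ne\{0\}$ and $\operatorname{codim}\mathcal L<\varphi_d(r+1)$. Then $\mathcal L\cap\bar\Omega$ contains a nonzero element of rank at most $r$.*

**Proof** Let $x_0$ be a nonzero element of $\mathcal L\cap\bar\Omega$ of least rank $m$, and suppose that $m\ge r+1$. Write $\mathcal L_f=\mathcal L\cap V(1,f)$. For $f\in\mathcal T_k$ we have $\dim\mathcal L_f>\varphi_d(k)-\varphi_d(r+1)$. Since $\varphi_d$ is strictly increasing on the positive integers and takes integer values there,
$$\dim\mathcal L_f\ge1\ \text{ if }k=r+1,\qquad \dim\mathcal L_f\ge2\ \text{ if }k\ge r+2.\tag{1}$$

*Step 1. If $f\in\mathcal T_m$ and $\mathcal L_f$ contains a nonzero $x\in\bar\Omega$, then $p(x)=m$ and $\mathcal L_f=\mathbf Rx$.*

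We have $p(x)=m$ by Proposition 1(i) and the minimality of $m$. If $\dim\mathcal L_f\ge2$, then $\mathcal L_f\setminus\{0\}$ is connected and contains $x$ and $-x$. Lemma 1 with $s=m$ then gives a nonzero element of $\mathcal L\cap\bar\Omega$ of rank less than $m$, which is impossible.

By Proposition 1(ii), Step 1 applies to $x_0$. Comparing with (1), we get $m=r+1$. In particular $2\le m\le n-1$.

*Step 2. There is a nonzero $z\in\mathcal L$ of rank at most $m$ with $p(z)<m$ and $q(z)<m$.*

Choose $g\in\mathcal T_{m+1}$ with $x_0\in V(1,g)$. The set $\mathcal L_g\setminus\{0\}$ is connected by (1), and it contains $x_0$ and $-x_0$. Lemma 1 with $s=m+1$ gives a point $z$ of this set with $p(z)\le m-1$ and $q(z)\le1<m$.

*Step 3.* Put
$$\begin{aligned}
P&=\{f\in\mathcal T_m:\ \mathcal L_f\text{ contains a unit vector }y\text{ with }q(y)=0\},\\
Q&=\{f\in\mathcal T_m:\ \mathcal L_f\text{ contains a unit vector }y\text{ with }p(y)<m\text{ and }q(y)<m\}.
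\end{aligned}$$
Both sets are closed, being projections of compact sets of pairs $(f,y)$. Both are nonempty, by Proposition 1(ii) applied to $x_0$ and to $z$.

They cover $\mathcal T_m$. Indeed, by (1) each $\mathcal L_f$ contains a unit vector $y$, and $p(y)+q(y)\le m$. If $p(y)=m$ or $q(y)=m$, then $y$ or $-y$ shows that $f\in P$. Otherwise $f\in Q$.

They are disjoint. Indeed, if $f\in P$, then by Step 1 every nonzero element of $\mathcal L_f$ has $p=m$ or $q=m$.

This contradicts the connectedness of $\mathcal T_m$. $\diamond$

The next statement is Theorem 4 of [F].

**Theorem 3** *Let $\mathcal A$ be an affine subspace of $V$ such that $S=\bar\Omega\cap\mathcal A$ is nonempty and bounded. Let $r\ge1$ be an integer with $\operatorname{codim}\mathcal A\le\varphi_d(r+1)$ and $\operatorname{rank}(V)\ge r+2$. Then $S$ contains a point of rank at most $r$.*

**Proof** If $0\in\mathcal A$, take the point $0$. Otherwise fix $x\in S$ and write $\mathcal A=x+Y$ with $Y$ a linear subspace. The space $\mathcal L=\mathbf Rx\oplus Y$ has codimension $\operatorname{codim}\mathcal A-1<\varphi_d(r+1)$. By Theorem 2, there is a nonzero $z=\alpha x+y\in\bar\Omega$ of rank at most $r$, with $\alpha\in\mathbf R$ and $y\in Y$.

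If $\alpha\le0$, then $y=z-\alpha x$ lies in $\bar\Omega$ and has positive trace. Then $S$ contains the ray $\{x+ty:t\ge0\}$, contrary to boundedness. Hence $\alpha>0$, and $z/\alpha\in S$ is the required point. $\diamond$

**Remark** For real symmetric matrices, Theorem 1 is the bound of [B1, Pat] and Theorem 3 is the theorem of [B2].

## 5 Some applications

We record two consequences, with their usual short derivations.

**Proposition 2** *Let $1\le r\le n-2$ and $k\le\varphi_d(r+1)$. Suppose that some linear combination of $a_1,\dots,a_k\in V$ lies in $\Omega$, and let $N(x)=(\langle a_1,x\rangle,\dots,\langle a_k,x\rangle)$. Then*
$$N(\{x\in\bar\Omega:\operatorname{rank}(x)\le r\})=N(\bar\Omega).$$
*In particular, the set on the left is convex.*

**Proof** Let $a\in\Omega$ be such a combination, and choose $\epsilon>0$ with $a-\epsilon e\in\bar\Omega$. By self-duality, $\langle a,x\rangle\ge\epsilon\operatorname{tr}x\ge\epsilon\|x\|$ for $x\in\bar\Omega$. So for $b\in N(\bar\Omega)$ the set $\bar\Omega\cap N^{-1}(b)$ is nonempty and bounded. Since $N^{-1}(b)$ has codimension at most $k$, Theorem 3 applies. $\diamond$

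**Remark** The case $r=1$ is the convexity assertion of Proposition 4 in [F]. Taking also $a_k=e$, we see that for $n\ge3$ every linear image of $\mathcal T_1$ in $\mathbf R^{d+1}$ is convex. For $d=1$ this is Brickman's theorem [Br].

**Proposition 3** *Let $2\le k\le n-1$, and let $U\subset V$ be a linear subspace with $\dim U\ge\varphi_d(n)-\varphi_d(n-k+1)$. Then $U$ contains a nonzero element whose largest eigenvalue has multiplicity at least $k$.*

**Proof** If $e\in U$, take $e$. Otherwise $\mathcal L=\mathbf Re\oplus U$ has codimension less than $\varphi_d(n-k+1)$. Theorem 2 with $r=n-k$ gives a nonzero $\lambda e-u\in\bar\Omega$ of rank at most $n-k$, with $u\in U$. Then $u\ne0$, and $\lambda$ is the largest eigenvalue of $u$, with multiplicity at least $k$. $\diamond$

**Remark** For real symmetric and complex Hermitian matrices this is due to Friedland and Loewy [FL].

## 6 Interpretation in terms of matrices

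Let $V$ be the algebra of Hermitian $n\times n$ matrices over $\mathbf R$, $\mathbf C$ or $\mathbf H$, so that $d=1$, $2$ or $4$. An element $f\in\mathcal T_m$ is the orthogonal projection onto an $m$-dimensional subspace, and $V(1,f)$ consists of the Hermitian matrices with range in that subspace. Proposition 1 is then ordinary linear algebra.

Step 3 can be carried out along one explicit path. The matrices $x_0$ and $z$ have rank at most $m$, and their ranges lie in the $(m+1)$-dimensional range $G$ of $g$. Choose nonzero $v,w\in G$ with $x_0v=0$ and $zw=0$. These vectors are linearly independent, since otherwise Step 1 would make $z$ a multiple of $x_0$.

For $0\le t\le1$, let $f_t$ be the orthogonal projection onto the hyperplane of $G$ orthogonal to $(1-t)v+tw$. Then $f_0\in P$ and $f_1\in Q$. The contradiction now comes from the connectedness of the interval $[0,1]$.

## 7 Concluding remarks

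The proof shows where each hypothesis of Theorem 3 is needed. The codimension bound gives (1). The conditions $r\ge1$ and $n\ge r+2$ produce the element $z$ of Step 2. Simplicity of $V$ gives the dimension of $V(1,f)$ and the connectedness of $\mathcal T_m$. Boundedness serves only to return from the linear span to the affine subspace. The classification of simple Euclidean Jordan algebras is never used, so the exceptional 27-dimensional algebra requires no separate treatment.
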